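\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Localized Robbins-Monro Augmented Lagrangian Method\\ with Optimal Dependence on the Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many stochastic gradients are needed to approximate a primal-dual solution of a constrained stochastic convex program in $\R^n$ with mean-square error $\varepsilon$. Wang and Ding obtained $\cO(1/\varepsilon^{1+q})$ for every $q>0$, assuming a strongly convex objective, a strongly concave dual and an error bound for the KKT mapping. We keep only the error bound, and require neither smoothness nor a unique solution. Let $a$ be its modulus, $\sigma^2$ the variance of the stochastic gradients, and $\kappa=a\sigma/\sqrt\varepsilon$. We propose a localized Robbins-Monro augmented Lagrangian method (LRMALM) with complexity $\cO(\kappa^2)+\tO(n+n\kappa)$. The first term is optimal up to an absolute constant, and for a given variance the Lipschitz constants and the size of the multipliers enter only through logarithms. We also prove the lower bound $\widetilde\Omega(n\kappa^{1/4})$. Hence the complexity is not the sum of the statistical complexity and the noiseless one.
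\end{abstract}

\section{Introduction}

This paper concerns the stochastic convex program
\begin{equation}\label{nlp}
\min_{x\in X}\ f(x)=f_0(x)+\E_\xi\big(F(x,\xi)\big)\quad\text{s.t.}\quad h(x)=(h_1(x),\dots,h_M(x))^T\le0 .
\end{equation}
Here $X\subseteq\R^n$ is nonempty, convex and compact, and $f,h_1,\dots,h_M$ are finite convex functions on $\R^n$, not necessarily differentiable. We denote by $Z^*$ the set of KKT pairs. A random pair $z=(x,y)$ is an $\varepsilon$-solution if $\E\dist^2(z,Z^*)\le\varepsilon$. Two examples motivate our assumptions.

\textbf{Scenario-based portfolio optimization.} With finitely many scenarios, minimizing the Conditional Value at Risk \cite{RU} is a piecewise linear problem. It is not strongly convex and may have many solutions. Its KKT mapping is polyhedral, so it satisfies an error bound \cite{Robinson}.

\textbf{Problems with a dominant deterministic part.} If $f_0$ is a heavily weighted nonsmooth term, or if the multipliers are large, the gradients of the augmented Lagrangian can be much larger than their noise. A complexity bound based on their second moment then greatly overstates the statistical difficulty.

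Stochastic approximation (SA) \cite{RM,NJLS} has been extended to \eqref{nlp} in several ways. For strongly convex $f$, Xu \cite{Xu} obtains the primal mean-square rate $\cO(\log k/k)$, and Boob, Deng and Lan \cite{BDL} obtain the primal complexity $\cO(1/\varepsilon)$. Wang and Ding \cite{WD} apply SA to the subproblems of the augmented Lagrangian method (ALM). Their main theorem gives a primal-dual $\varepsilon$-solution after $\cO(1/\varepsilon^{1+q})$ stochastic gradients. It assumes strong convexity, strong concavity of the dual function, Lipschitz continuity of the inverse KKT mapping at the origin, and a bounded second moment. Bollapragada et al.\ \cite{Boll} later obtained $\cO(\varepsilon^{-1}\log(1/\varepsilon))$ for an ALM with a smooth strongly convex objective and affine equality constraints.

When gradients are Lipschitz continuous, the leading term can be made to depend on the variance alone \cite{Lan}. For monotone problems this is known up to logarithmic factors; see Chen and Luo \cite{CL} and Ji, Lan and Zhu \cite{JLZ}. Such bounds depend polynomially on a smoothness constant, which need not exist in the setting of \cite{WD}. Without it, the leading term of SA contains the square of a bound $G$ on the gradients.

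Cutting-plane methods reduce the dependence on $G$ to a logarithm, but they multiply the variance by the dimension. The closest work is that of Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ}. For minimization to accuracy $\delta$ within radius $R$, they obtain $\tO(n+n\chi^2)$ calls under variance $\sigma^2$, where $\chi=\sigma R/\delta$. They remove the extra factor $n$ for isotropic noise, and ask whether $\tO(n+\chi^2)$ is possible in general.

To compare these results for \eqref{nlp}, let $a$ be the modulus of the error bound and put
\begin{equation}\label{kappa}
\kappa:=a\sigma/\sqrt\varepsilon .
\end{equation}
Used inside a proximal ALM, the two known approaches give
\begin{equation}\label{old}
\cO\big(\kappa^2+a^2G^2/\varepsilon\big)\qquad\text{and}\qquad \tO\big(n+n\kappa^2\big).
\end{equation}
Thus removing $q$ is the easy part of improving \cite{WD}. To our knowledge, no earlier bound avoids both the term $a^2G^2/\varepsilon$ and the factor $n$ on $\kappa^2$. Our contributions are as follows.
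\begin{itemize}
\item[1)] Under an error bound and a variance bound, the LRMALM converges linearly in the outer iterations and finds an $\varepsilon$-solution with $\cO(\kappa^2)+\tO(n+n\kappa)$ stochastic gradients (Theorem \ref{main}). The constant in the first term is absolute. For $G\ge\sigma\sqrt n$ and $\kappa\ge n$, this improves both bounds in \eqref{old} by a factor $n$, up to logarithms.
\item[2)] The solver behind this bound computes centroids. We also give a preconditioned Robbins-Monro solver that needs only rank-one updates and projections, and has complexity $\cO(\kappa^2)+\tO(n^2)$.
\item[3)] Every stochastic gradient method needs $\Omega(\kappa^2)+\widetilde\Omega(n\kappa^{1/4})$ calls (Theorem \ref{lower}). So the leading term is optimal, and a term coupling dimension and noise is unavoidable. For methods that query inside the feasible ball, this answers the question of \cite{MOSZ} in the negative.
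\end{itemize}
If the error bound is only local, a logarithmic term is added to $\kappa$ in the upper bounds, as specified in Theorem \ref{main}.

Section \ref{outer} analyzes the outer iteration. Section \ref{inner} presents the subproblem solvers and the main theorem. Section \ref{sec:lower} proves the lower bound, and Section \ref{concl} concludes.

\section{SPALM: Stochastic proximal augmented Lagrangian method}\label{outer}

For $y\in\R^M_+$ and $c>0$, the Lagrangian and the augmented Lagrangian of \eqref{nlp} are
\[
l(x,y)=f(x)+\ip{y}{h(x)},\qquad L(x,y,c)=f(x)+\frac1{2c}\big(\|(y+ch(x))_+\|^2-\|y\|^2\big).
\]
The KKT mapping, with domain $X\times\R^M_+$, is
\[
T_l(x,y)=\big(\partial_xl(x,y)+\mathcal N_X(x)\big)\times\big(-h(x)+\mathcal N_{\R^M_+}(y)\big),
\]
where $\mathcal N$ denotes the normal cone. It is maximal monotone, and $Z^*=T_l^{-1}(0)$ \cite{Rock}. Its resolvent $J_c=(I+cT_l)^{-1}$ is single-valued. The map $I-J_c$ is nonexpansive and vanishes on $Z^*$. Therefore
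\begin{equation}\label{res}
\|z-J_cz\|\le\dist(z,Z^*),\qquad (z-J_cz)/c\in T_l(J_cz).
\end{equation}
Our only regularity condition is the following error bound.

\begin{assumption}\label{eb}
$Z^*\neq\emptyset$, and there are $a>0$ and $\tau\in(0,\infty]$ such that $\dist(z,Z^*)\le a\|v\|$ whenever $v\in T_l(z)$ and $\|v\|\le\tau$.
\end{assumption}

When $Z^*$ is a singleton, this is the Lipschitz continuity of $T_l^{-1}$ at the origin that is assumed in \cite{WD}. The next lemma converts the accuracy of a subproblem into a primal-dual distance. Estimates of this kind go back to Rockafellar's proximal method of multipliers \cite{Rock}.

\begin{lemma}\label{gap}
Let $\bar z=(\bar x,\bar y)\in X\times\R^M_+$ and $\phi(x)=L(x,\bar y,c)+\|x-\bar x\|^2/(2c)$. For $x\in X$, put $y(x)=(\bar y+ch(x))_+$. Then
\[
\|(x,y(x))-J_c\bar z\|^2\le2c\big(\phi(x)-\min\nolimits_X\phi\big).
\]
\end{lemma}
\begin{proof}
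Let $\Psi(x,y)=l(x,y)+(\|x-\bar x\|^2-\|y-\bar y\|^2)/(2c)$. Its saddle point on $X\times\R^M_+$ is $(\hat x,\hat y)=J_c\bar z$. Moreover, $\phi(x)=\max_{y\ge0}\Psi(x,y)=\Psi(x,y(x))$, so $\min_X\phi=\phi(\hat x)=\Psi(\hat x,\hat y)$. Strong concavity in $y$ and strong convexity in $x$ give
\[
\phi(x)\ge\Psi(x,\hat y)+\frac{\|y(x)-\hat y\|^2}{2c}\ge\Psi(\hat x,\hat y)+\frac{\|x-\hat x\|^2+\|y(x)-\hat y\|^2}{2c}.\qedhere
\]
\end{proof}

We also use the selection rule of Nemirovski and Yudin \cite{NY}, which was combined with proximal steps in \cite{DDXZ}. Given $m$ points, consider around each one the smallest closed ball that contains more than half of them. A point whose ball has the least radius is called a \emph{majority point}.

\begin{lemma}\label{maj}
Suppose that each of $m$ independent points lies within distance $r$ of a fixed vector with probability at least $3/4$. Then a majority point lies within distance $3r$ of that vector with probability at least $1-e^{-m/8}$.

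In particular, for $0<\pi\le1/2$, the mean of a random vector with variance at most $\sigma^2$ can be estimated within distance $\rho$, with failure probability at most $\pi$, from $\cO((1+\sigma^2/\rho^2)\log(1/\pi))$ samples.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, more than half of the points are within distance $r$, except with probability $e^{-m/8}$. In that case the selected ball has radius at most $2r$ and contains one of these points. For the second claim, take $r=\rho/3$ and use averages of $\lceil1+36\sigma^2/\rho^2\rceil$ samples, which qualify by Chebyshev's inequality.
\end{proof}

\begin{algorithm}[SPALM]\label{spalm}
Choose $z^0\in X\times\R^M_+$, a positive $r_0\ge\dist(z^0,Z^*)$ and an integer $K$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Set $r_k=2^{-k}r_0$, $c_k=\max\{4a,r_k/\tau\}$, $Q_k=\{x\in X:\|x-x^k\|\le r_k\}$ and
\[
\phi_k(x)=L(x,y^k,c_k)+\|x-x^k\|^2/(2c_k).
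\]
\item Run a subproblem solver $17(K-k)$ times independently. Each run must return $x\in Q_k$ such that, conditionally on $z^k$,
\begin{equation}\label{req}
\PP\Big(\phi_k(x)-\min_{Q_k}\phi_k\le\frac{r_k^2}{288c_k}\Big)\ge\frac34 .
\end{equation}
\item Let $z$ be a majority point of the resulting pairs $(x,(y^k+c_kh(x))_+)$. Set $z^{k+1}=z$ if $\|z-z^k\|\le2r_k$, and $z^{k+1}=z^k$ otherwise.
\end{enumerate}
\end{algorithm}

As in \cite{WD}, no stopping criterion is evaluated: \eqref{req} will follow from a prescribed number of inner steps.

\begin{theorem}\label{linear}
Under Assumption \ref{eb}, $\E\dist^2(z^k,Z^*)\le26\cdot4^{-k}r_0^2$ for $0\le k\le K$.
\end{theorem}
\begin{proof}
Suppose that $\dist(z^i,Z^*)\le r_i$, and let $\hat z=J_{c_i}z^i$. By \eqref{res}, $\|z^i-\hat z\|\le r_i$. Hence the minimizer of $\phi_i$ over $X$ lies in $Q_i$. Since $r_i/c_i\le\tau$, Assumption \ref{eb} gives $\dist(\hat z,Z^*)\le ar_i/c_i\le r_i/4$.

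By \eqref{req} and Lemma \ref{gap}, each candidate pair is within $r_i/12$ of $\hat z$ with probability at least $3/4$. By Lemma \ref{maj}, $\|z-\hat z\|\le r_i/4$ except with probability $e^{-17(K-i)/8}\le8^{-(K-i)}$. When this inequality holds, $z$ is accepted and $\dist(z^{i+1},Z^*)\le r_{i+1}$.

If the first failure occurs at iteration $i<k$, the test in step 3 gives $\dist(z^k,Z^*)\le r_i+\sum_{j\ge i}2r_j=5r_i$. Consequently,
\[
\E\dist^2(z^k,Z^*)\le r_k^2+25\sum_{i<k}8^{-(k-i)}r_i^2\le r_k^2\Big(1+25\sum_{j\ge1}2^{-j}\Big)=26r_k^2.\qedhere
\]
\end{proof}

\section{LRMALM: Localized Robbins-Monro augmented Lagrangian method}\label{inner}

It remains to achieve \eqref{req} with few samples. Step 3 ensures that $\|y^k-y^0\|\le4r_0$, so the following assumption covers every subproblem.

\begin{assumption}\label{var}
Let $x\in X$, $y\ge0$ with $\|y-y^0\|\le4r_0$, and $4a\le c\le c_0$. Each oracle call at $(x,y,c)$ uses a fresh sample and returns a vector $\hat g$. Its mean is a fixed measurable selection of $\partial_xL(x,y,c)$, and $\E\|\hat g-\E\hat g\|^2\le\sigma^2$.
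\end{assumption}

This is the oracle condition of \cite{WD} with the variance in place of the second moment. If the penalty term is differentiated exactly, $\sigma^2$ is the variance of the subgradients of $F$ alone, whatever $M$, $y$ and $c$ may be. If one constraint is sampled per call, as in \cite{WD}, then $\sigma^2$ also includes this sampling noise, which is bounded on the above compact set.

Let $G$ bound the subgradients of every $\phi_k$ on $Q_k$. For instance, suppose that on $X$ the subgradients of $f$ have norm at most $L_f$, and the matrices of subgradients of $h$ have operator norm at most $L_h$. Then one may take
\[
G=L_f+L_h\big(\|y^0\|+4r_0+c_0\max\nolimits_X\|h\|\big)+r_0/(4a).
\]

We now drop the index $k$. Let $\phi$ be convex, and let $Q$ be a compact convex set of diameter at most $R$ that is not a single point. Let $w^*$ minimize $\phi$ on $Q$, with value $\phi^*$. The oracle at $w\in Q$ has mean $g(w)\in\partial\phi(w)$, with $\|g(w)\|\le G$, and variance at most $\sigma^2$. For $\delta>0$, define
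\[
\chi=\sigma R/\delta,\qquad\Gamma=2+GR/\delta,\qquad D=\lceil6n\log_2\Gamma\rceil\ge6 .
\]

Our solvers measure gradients in a varying seminorm $\|\cdot\|_s$ in which the noise stays uniformly bounded. A gradient that is small in this seminorm is suitable for a Robbins-Monro step. A large one can be used to localize the solution, and this can happen only $\cO(D)$ times on average. Localization needs an accurate gradient, so we attempt it only at rare random steps. The parameters are as follows.
\[
\begin{array}{l|cccc}
 &S&\nu&\beta&\rho\\\hline
\text{dilation solver}&\lceil\chi^2+2^{30}D^2\rceil&\delta\sqrt S&32D/S&\nu/(R\sqrt D)\\
\text{centroid solver}&\lceil\chi^2+D\chi+2^{10}D\rceil&\delta\sqrt{S/D}&384D/S&\nu/R
\end{array}
\]

At each step $s=1,\dots,S$, both solvers draw two independent samples $g'_s,\hat g_s$ at the current point $w_s$. We write $g_s=g(w_s)$. Independently, with probability $\beta$, the step is a \emph{check}. At a check, Lemma \ref{maj} is applied to further samples to obtain $\bar g_s$ such that
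\begin{equation}\label{check}
\|\bar g_s-g_s\|\le\rho
\end{equation}
except with probability $1/(32\beta S)$. Each step produces a weight $\omega_s\in[0,1]$, and the output is $\bar w=\sum_s\omega_sw_s/\sum_s\omega_s$. If the number of checks would exceed $2\beta S$, or if all weights vanish, the solver returns $w_1$ instead.

\begin{algorithm}[Dilation solver]\label{dil}
Take $w_1\in Q$ and $H_1=R^{-2}I$. At step $s$, let $\|v\|_s^2=v^TH_s^{-1}v$.
\begin{enumerate}
\item Set $\omega_s=\nu/\max\{\nu,\|g'_s\|_s\}$.
\item If the step is a check and $\|\bar g_s\|_s\ge\nu$, perform the dilation $H_{s+1}=H_s+\bar g_s\bar g_s^T/\|\bar g_s\|_s^2$. Otherwise set $H_{s+1}=H_s$.
\item Let $w_{s+1}$ be the projection of $w_s-\frac{\omega_s}{S\delta}H_{s+1}^{-1}\hat g_s$ onto $Q$ in the norm defined by $H_{s+1}$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Centroid solver]\label{cen}
Take $w_0\in Q$ and $\eta=D/(128S\delta)$. Let $p_1$ be the probability density on $Q$ proportional to $\exp(-D\|u-w_0\|^2/(2R^2))$, with respect to volume in the affine hull of $Q$. At step $s$, let $w_s$ and $\Sigma_s$ be the mean and covariance of $p_s$, and let $\|v\|_s^2=v^T\Sigma_sv$.
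\begin{enumerate}
\item At a check, set $\omega_s=0$ and multiply $p_s$ by the indicator of $\{u:\ip{\bar g_s}{u-w_s}\le2\nu\}$.
\item At any other step, set $\omega_s=1$ if $\|g'_s\|_s\le32\nu$ and $\omega_s=0$ otherwise. Multiply $p_s$ by $\exp(\eta\omega_s\ip{\hat g_s}{w_s-u})$.
\item Normalize the result to obtain $p_{s+1}$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{dil} draws on Shor's space dilation \cite{Shor}, the online Newton step \cite{HAK} and the deterministic subgradient ellipsoid method \cite{RN}. Algorithm \ref{cen} combines the center-of-gravity method (see \cite{NY}) with exponential weights under a Gaussian prior, which in the absence of constraints reproduce gradient descent \cite{HEK}.

The LRMALM is Algorithm \ref{spalm} with either solver, applied to $\phi_k$ on $Q_k$ with
\begin{equation}\label{par}
R=2r_k,\qquad\delta=10^{-5}r_k^2/(288c_k).
\end{equation}

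\subsection{Convergence analysis of LRMALM}

We analyze an \emph{ideal run}, which has no limit on the number of checks and replaces $\bar g_s$ by $g_s$ whenever \eqref{check} fails. Let $\E_s$ denote expectation conditional on the history before step $s$, and put $\Delta_s=\phi(w_s)-\phi^*$. The following lemma contains the part of the argument common to both solvers.

\begin{lemma}\label{common}
Suppose that each step of the ideal run is classified as steep or flat by the history before it, and that
\begin{itemize}
\item[(i)] the expected number of steep steps is at most $S/32$;
\item[(ii)] $\E_s\omega_s\ge1/4$ at every flat step;
\item[(iii)] $\PP(\sum_s\omega_s\Delta_s>6144S\delta)\le3/32$.
\end{itemize}
Then the actual output satisfies $\PP(\phi(\bar w)-\phi^*\le10^5\delta)\ge3/4$.
\end{lemma}
\begin{proof}
The probability that some check violates \eqref{check} is at most $1/32$. By Chebyshev's inequality, more than $2\beta S$ checks occur with probability at most $1/(\beta S)\le1/192$. Outside these events, the actual and ideal runs coincide.

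By (i), at least $S/2$ steps are flat, except with probability $1/16$. The martingale $\sum_s(\omega_s-\E_s\omega_s)$ has variance at most $S/4$, so it is at least $-S/16$, except with probability $64/S\le1/96$. Then (ii) gives $\sum_s\omega_s\ge S/16$. By (iii) and convexity, $\phi(\bar w)-\phi^*\le16\cdot6144\delta\le10^5\delta$. The five exceptional probabilities sum to less than $1/4$.
\end{proof}

\begin{proposition}\label{pdil}
Algorithm \ref{dil} makes $\cO(\chi^2+D^2\log D)$ oracle calls, and $\phi(\bar w)-\phi^*\le10^5\delta$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
There are at most $64D$ checks. Since $\sigma^2/\rho^2=\chi^2D/S\le D$, each costs $\cO(D\log D)$ calls. The remaining calls number at most $2S$.

We verify the conditions of Lemma \ref{common}, calling a step steep if $\|g_s\|_s\ge2\nu$. Since $H_s\succeq R^{-2}I$, we have $\|v\|_s\le R\|v\|$. Together with $\nu\ge\max\{\delta,\sigma R\}$, this gives
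\begin{equation}\label{noise}
\E_s\|g_s'-g_s\|_s^2\le\nu^2,\qquad\E_s\|\hat g_s-g'_s\|_s^2\le2\nu^2,\qquad\|\bar g_s-g_s\|_s\le\nu .
\end{equation}

Each dilation doubles $\det H_s$ and increases the trace of $R^2H_s$ by at most $(GR+\nu)^2/\nu^2\le\Gamma^2$. After $j$ dilations, the arithmetic-geometric mean inequality yields
\[
2^{j/n}\le(1+j/n)\Gamma^2\le2^{1+j/(2n)}\Gamma^2 .
\]
Hence $j\le n(2+4\log_2\Gamma)\le D$. By \eqref{noise}, every check at a steep step causes a dilation. The expected number of steep steps is therefore at most $D/\beta=S/32$, which is (i).

Put $m_s=\max\{\nu,\|g_s\|_s\}$ and $\bar\omega_s=\E_s\omega_s$. By Jensen's inequality and \eqref{noise},
\begin{equation}\label{weight}
\bar\omega_s\ge\frac{\nu}{m_s+\nu}\ge\frac\nu{2m_s},
\end{equation}
which gives (ii).

For (iii), let $\Phi_s=(w_s-w^*)^TH_s(w_s-w^*)$ and $e_s=\ip{g_s}{w_s-w^*}$. Then $\Phi_1\le1$ and $0\le\Delta_s\le e_s\le m_s\sqrt{\Phi_s}$. Nonexpansiveness of the projection and $H_{s+1}\succeq H_s$ imply
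\[
\Phi_{s+1}\le\Phi_s+d_s-\frac{2\omega_s}{S\delta}\ip{\hat g_s}{w_s-w^*}+\frac{\omega_s^2\|\hat g_s\|_s^2}{S^2\delta^2},
\]
where $d_s=\ip{\bar g_s}{w_s-w^*}^2/\|\bar g_s\|_s^2$ at a dilation and $d_s=0$ otherwise. Since $\omega_s\|g'_s\|_s\le\nu$, \eqref{noise} gives $\E_s(\omega_s^2\|\hat g_s\|_s^2)\le6\nu^2$. At a dilation we have $\|\bar g_s\|_s\ge\max\{\nu,m_s/2\}$, so \eqref{check} and \eqref{weight} give
\[
d_s\le\frac{8e_s^2}{m_s^2}+\frac2D\le\frac{16\sqrt{\Phi_s}}{\nu}\,\bar\omega_se_s+\frac2D .
\]
A dilation has conditional probability at most $\beta$. If $\Phi_s\le2^{12}$, then $16\beta\sqrt{\Phi_s}/\nu\le2^{15}D/(S^{3/2}\delta)\le1/(S\delta)$. As $\omega_s$ and $\hat g_s$ are conditionally independent, we obtain
\[
\E_s\Phi_{s+1}\le\Phi_s-\frac{\bar\omega_se_s}{S\delta}+\frac{70}S\qquad\text{whenever }\Phi_s\le2^{12}.
\]
Let $t$ be the first index $s\le S$ with $\Phi_s>2^{12}$, and let $t=S+1$ if there is none. Summation gives
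\[
\E\Phi_t+\frac1{S\delta}\E\sum_{s<t}\omega_se_s\le71 .
\]
By Markov's inequality, $\PP(t\le S)\le71/2^{12}<1/32$, and $\sum_{s<t}\omega_se_s\le1136S\delta$ except with probability $1/16$. This proves (iii).
\end{proof}

For the centroid solver we use two known facts.
\begin{itemize}
\item[(a)] A probability density proportional to $\exp(-\|u-w_0\|^2/(2b))$ times a log-concave function has covariance at most $bI$ \cite{BL}.
\item[(b)] One-dimensional marginals of log-concave distributions are log-concave. If $Y$ is a log-concave random variable with mean $0$ and variance $1$, then its density is at most $1$, $\PP(Y\ge0)\ge1/e$, and $\PP(|Y|>t)\le e^{1-t}$ for $t\ge0$ \cite[Section 5]{LV}.
\end{itemize}

\begin{proposition}\label{pcen}
Algorithm \ref{cen} makes $\cO(\chi^2+(1+\chi)D\log D)$ oracle calls, and $\phi(\bar w)-\phi^*\le10^5\delta$ with probability at least $3/4$.
\end{proposition}
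\begin{proof}
There are at most $768D$ checks, and $\sigma^2/\rho^2=\chi^2D/S\le\chi$. This gives the number of calls.

Consider the ideal run, and call a step steep if $\|g_s\|_s\ge30\nu$. By (b), each cut retains at least $1/e$ of the mass, so the run is well defined. All multiplying factors are log-concave, so (a) gives $\Sigma_s\preceq(R^2/D)I$. Since $\nu\ge\max\{\delta,\sigma R/\sqrt D\}$, we have $\E_s\|g'_s-g_s\|_s^2\le\nu^2$. At a flat step, Chebyshev's inequality yields $\E_s\omega_s\ge\frac34(1-\beta)\ge\frac14$, which is (ii).

Let $\psi_s(v)=\log\int e^{\ip v{w_s-u}}p_s(u)\,du$. This function is convex, and it vanishes at $0$ together with its gradient. Its Hessian is the covariance of an exponential tilt of $p_s$, to which (a) applies. Moreover, (b) gives $\E|Y|^j\le e\,j!$, and hence $\E e^{tY}\le1+2et^2$ for $|t|\le1/2$. Therefore
\[
\psi_s(v)\le\frac{R^2\|v\|^2}{2D}\quad\text{for all }v,\qquad\psi_s(v)\le6\|v\|_s^2\quad\text{if }\|v\|_s\le\tfrac12 .
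\]
Note that $\eta\nu=\sqrt{D/S}/128$. If $\omega_s=1$, then $\|2\eta g_s'\|_s\le64\eta\nu\le1/2$, and convexity gives
\[
\psi_s(\eta\hat g_s)\le\tfrac12\psi_s(2\eta g'_s)+\tfrac12\psi_s\big(2\eta(\hat g_s-g'_s)\big)\le3(64\eta\nu)^2+\frac{\eta^2R^2}{D}\|\hat g_s-g'_s\|^2 .
\]
It follows that $\E_s(\omega_s\psi_s(\eta\hat g_s))\le12290\,\eta^2\nu^2\le D/S$.

At a check, \eqref{check} shows that every $u\in Q$ with $\ip{g_s}{u-w_s}>3\nu$ is removed. If the step is steep, (b) shows that these points have mass at least $1/e-1/10>1/4$. Let $W$ be the integral, against $p_1$, of the product of all $S$ multiplying factors. Equivalently, $W$ is the product of the normalizing constants. If $B$ is the number of steep steps, we have shown that
\begin{equation}\label{up}
\E\log W\le D-\tfrac\beta4\,\E B .
\end{equation}

For a lower bound on $W$, let $Q'=w^*+\Gamma^{-1}(Q-w^*)$. On $Q'$ we have $\phi\le\phi^*+\delta$, and the $p_1$-mass of $Q'$ is at least $e^{-D/2}\Gamma^{-n}\ge e^{-D}$. No point $u\in Q'$ is ever removed, because
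\[
\ip{\bar g_s}{u-w_s}\le\phi(u)-\phi(w_s)+\rho R\le\delta+\nu\le2\nu .
\]
Let $\bar u\in Q'$ be the mean of $p_1$ conditioned on $Q'$. By Jensen's inequality,
\[
\log W\ge-D+\eta\sum_s\omega_s\ip{\hat g_s}{w_s-\bar u}.
\]
The variables $\omega_s$ and $\hat g_s$ are conditionally independent, and $\ip{g_s}{w_s-\bar u}\ge\Delta_s-\delta$. Taking expectations and using \eqref{up}, we obtain
\[
\eta\,\E\sum_s\omega_s\Delta_s+\tfrac\beta4\,\E B\le2D+\eta S\delta\le3D .
\]
Both terms on the left are nonnegative. Thus $\E B\le S/32$ and $\E\sum_s\omega_s\Delta_s\le384S\delta$. The first bound is (i), and the second gives (iii) by Markov's inequality.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{eb} and \ref{var} hold. Let $0<\varepsilon\le r_0^2$, let $K$ be the least integer with $26\cdot4^{-K}r_0^2\le\varepsilon$, and put
\[
\Lambda=\log\Big(2+n+\frac{r_0+c_0G}{\sqrt\varepsilon}\Big),\qquad\bar\kappa=\frac{a\sigma}{\sqrt\varepsilon}+\frac{\sigma\Lambda}{\tau}.
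\]
Then the LRMALM satisfies $\E\dist^2(z^k,Z^*)\le26\cdot4^{-k}r_0^2$ for all $k\le K$, so $z^K$ is an $\varepsilon$-solution. For an absolute constant $C$, the total number of oracle calls is at most
\begin{align}
&C\big(\bar\kappa^2+n^2\Lambda^5\big)&&\text{with the dilation solver},\label{b1}\\
&C\big(\bar\kappa^2+n(1+\bar\kappa)\Lambda^4\big)&&\text{with the centroid solver}.\label{b2}
\end{align}
\end{theorem}
\begin{proof}
With the choice \eqref{par}, Propositions \ref{pdil} and \ref{pcen} give \eqref{req}. The error bounds then follow from Theorem \ref{linear}.

By the minimality of $K$, we have $r_K^2>\varepsilon/104$ and $K=\cO(\Lambda)$. At iteration $k=K-j$ the solver is called $17j$ times, with
\[
\chi=\cO(\sigma c_k/r_k)=\cO(2^{-j}\kappa+\sigma/\tau),\qquad D=\cO(n\Lambda),\qquad\log D=\cO(\Lambda).
\]
The terms $\chi^2$ therefore contribute
\[
\cO\Big(\kappa^2\sum_{j\ge1}j4^{-j}+K^2\sigma^2/\tau^2\Big)=\cO(\bar\kappa^2).
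\]
There are $\cO(\Lambda^2)$ solver calls in total. The remaining cost of each is $\cO(n^2\Lambda^3)$ for the dilation solver and $\cO(n(1+\bar\kappa)\Lambda^2)$ for the centroid solver.
\end{proof}

Theorem \ref{main} has two limiting cases. For a fixed problem with $\sigma>0$, both bounds become an absolute constant times $a^2\sigma^2/\varepsilon$ as $\varepsilon\to0$. This replaces the bound $\cO(1/\varepsilon^{1+q})$ of \cite{WD} under weaker hypotheses. For $\sigma=0$, the bound \eqref{b2} is $\tO(n)$, the order of the best cutting-plane methods. Apart from the oracle calls, $h$ is evaluated $\cO(K^2)$ times.

\section{Lower complexity bounds}\label{sec:lower}

In this section, a \emph{method} is any randomized algorithm that makes at most $N$ adaptive queries in $X$. Each query returns a stochastic subgradient for a fresh sample. Values of the objective are not observed, as in \cite{WD} and Section \ref{inner}.

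Given $a,\sigma,\varepsilon>0$, let $\mathcal P$ be the following class of problems. The set $X$ is the ball of radius $10\sqrt\varepsilon$ about the origin, and $h$ is a negative constant. The objective is $(1/a)$-strongly convex, its subgradients on $X$ are bounded by $n^2\sqrt\varepsilon/a$, and the oracle has variance at most $\sigma^2$. These problems satisfy Assumption \ref{eb} with modulus $a$ and any $\tau<|h|$. Taking $|h|$ large, Theorem \ref{main} applies to them with $\Lambda=\cO(\log n)$ and $\bar\kappa\le2\kappa$.

The hard instances combine Nemirovski's chain \cite{Nem} with a random matrix term. Marsden, Sharan, Sidford and Valiant \cite{MSSV} used such a combination, and the robust linear independence of informative queries, to prove lower bounds under limited memory. Here it is the noise that prevents the method from learning the matrix.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\kappa=a\sigma/\sqrt\varepsilon\ge\log n$, then every method that returns an $\varepsilon$-solution for all problems in $\mathcal P$ has
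\[
N\ge c\Big(\kappa^2+\frac{n\kappa^{1/4}}{(\log n)^{9/8}}\Big).
\]
\end{theorem}
\begin{proof}
We may assume that the primal output $\hat x$ lies in $X$, since projection reduces its error.

\emph{Step 1: the statistical term.} Let $e$ be a unit vector. Consider $f_\pm(x)=\|x\mp3\sqrt\varepsilon\,e\|^2/(2a)$, with Gaussian gradient noise of variance $\sigma^2$ along $e$. The Kullback-Leibler divergence between the two transcripts is at most $18N/\kappa^2$. If $N\le\kappa^2/36$, Pinsker's inequality bounds their total variation distance by $1/2$. The minimizers are $6\sqrt\varepsilon$ apart, so the two mean-square errors sum to at least $\frac12\cdot36\varepsilon\cdot\frac12=9\varepsilon$. Hence $N>\kappa^2/36$. This proves the theorem if $\kappa\ge n^{2/3}$, so we assume $\kappa<n^{2/3}$ from now on.

\emph{Step 2: the instances.} For an integer $k\ge1$, put
\[
p=\lceil2^{18}k^4\log n\rceil,\quad m=n-p,\quad\lambda=\frac1{4\sqrt k},\quad\gamma=\frac\lambda{8k},\quad\theta=128k .
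\]
Choose the largest $k$ with $10\theta\sqrt{pk}/\lambda\le\kappa$. For large $n$ such a $k$ exists, $k^4$ is of order $\kappa/\sqrt{\log n}$, and $p\le n/2$.

Write $x=(u,w)\in\R^p\times\R^m$. Draw independent vectors $v_1,\dots,v_{2k}\sim N(0,I_p/p)$ and $b_1,\dots,b_m\sim N(0,I_p)$. On the unit ball, let $f(x)$ be $\frac\lambda2\|x\|^2$ plus the maximum of the affine functions
\[
\ip{v_i}u-i\gamma\quad(1\le i\le2k),\qquad\pm\theta\big(\ip{b_j}u-3\sqrt n\,w_j\big)-\lambda\quad(1\le j\le m).
\]
We call those of the first kind \emph{links} and those of the second kind \emph{gates}. The oracle selects the first maximal piece in a fixed order. It returns the corresponding subgradient of $f$, with $N(0,k\theta^2I_p)$ noise added to the $u$-part. We also reveal the label of this piece, which can only help the method.

The noise may be generated from independent vectors $\xi_{j,l}\sim N(0,k\theta^2I_p)$ as follows. On the $l$-th occasion that a gate with index $j$ is selected, its $u$-gradient $\pm\theta b_j$ is replaced by $\pm(\theta b_j+\xi_{j,l})$. On the $l$-th occasion that a link is selected, $\xi_{0,l}$ is added.

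We show that if $N\le km/(4\log(2n))$, then $\E\|\hat x-x^*\|^2>1/100$ for some instance whose subgradients are $\cO(k\sqrt n)$. This suffices. Indeed, with $\ell=10\sqrt\varepsilon$, the rescaled function $\frac{\ell^2}{a\lambda}f(x/\ell)$ is $(1/a)$-strongly convex. Its oracle has standard deviation $\ell\theta\sqrt{pk}/(a\lambda)\le\sigma$, so it belongs to $\mathcal P$, and the error of the method on it exceeds $\varepsilon$.

\emph{Step 3: the minimizer.} Let $V$ have columns $v_i$ and let $B$ have rows $b_j^T$. Let $\mathcal R$ be the event that $\frac34I\preceq V^TV\preceq\frac54I$ and $\|B\|\le3\sqrt n$. The singular values of a standard Gaussian $d_1\times d_2$ matrix with $d_1\ge d_2$ lie within $\sqrt{d_2}+t$ of $\sqrt{d_1}$, except with probability $2e^{-t^2/2}$ \cite{DS}. Hence $\PP(\mathcal R)\to1$ as $n\to\infty$, uniformly in $k$. On $\mathcal R$ the subgradients are $\cO(k\sqrt n)$.

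On $\mathcal R$, put $u^0=-\lambda V(V^TV)^{-1}\mathbf 1$ and $w^0=Bu^0/(3\sqrt n)$. Then $\|w^0\|^2\le\|u^0\|^2\le1/6$, and every piece is at most $-\lambda$ at $(u^0,w^0)$. Thus $f(x^*)\le-5\lambda/6$, and $\ip{v_i}{u^*}\le-5\lambda/6+2k\gamma=-7\lambda/12$ for all $i$. Suppose that the output satisfies
\begin{equation}\label{blind}
|\ip{v_i}{\hat u}|\le\gamma/4\qquad(k<i\le2k).
\end{equation}
Then $\frac54\|\hat u-u^*\|^2\ge\|V^T(\hat u-u^*)\|^2\ge k\lambda^2/4$, and so $\|\hat x-x^*\|^2\ge1/80$.

\emph{Step 4: links appear in order.} Regard the output as query $N+1$. For $0\le i\le k$, let \emph{run $i$} be the run in which the links of index greater than $i$ are deleted, all other randomness being the same. It is independent of $v_{i+1},\dots,v_{2k}$.

Let $\mathcal E$ be the event that, for all $0\le i\le k$ and $l>i$, the projection of $v_l$ onto the span of the $u$-parts of any $k$ or fewer queries of run $i$ has norm at most $\gamma/4$. A chi-square variable with at most $k$ degrees of freedom exceeds $t$ with probability at most $2^{k/2}e^{-t/4}$. Since $N+1\le n^2$ and $p\gamma^2/64\ge4k\log n$, for large $n$ we have
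\[
\PP(\mathcal E^c)\le4k^2(N+1)^k2^{k/2}e^{-p\gamma^2/64}\le n^{-k}.
\]

Let $t_{i+1}$ be the first time at which the true run selects a link of index greater than $i$, or $\infty$ if there is none. The true run agrees with run $i$ up to and including the query at time $t_{i+1}$. Assume $\mathcal R\cap\mathcal E$. If $t_{k+1}=\infty$, the output is that of run $k$, and \eqref{blind} holds.

Suppose instead that $t_{k+1}\le N$. For $0\le i\le k$, denote the query at time $t_{i+1}$ by $(u^{(i)},w^{(i)})$. We have $|\ip{v_l}{u^{(i)}}|\le\gamma/4$ for every $l>i$, so the selected link is $i+1$. Its value is negative, and hence so is the value of every gate. Since $\lambda/\theta=\gamma/16$,
\begin{equation}\label{pass}
\big|\ip{b_j}{u^{(i)}}-3\sqrt n\,w^{(i)}_j\big|\le\gamma/16\qquad(1\le i\le k,\ 1\le j\le m).
\end{equation}
For $i\ge1$, comparing links $i+1$ and $i$ gives $\ip{v_i}{u^{(i)}}\le-3\gamma/4$. Let $P$ be the projection onto the span of $u^{(1)},\dots,u^{(i-1)}$. These points come from run $i-1$, so $\|Pv_i\|\le\gamma/4$. It follows that $|\ip{v_i}{(I-P)u^{(i)}}|\ge\gamma/2$. As $\|v_i\|\le2$,
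\begin{equation}\label{indep}
\dist\big(u^{(i)},\operatorname{span}\{u^{(1)},\dots,u^{(i-1)}\}\big)\ge\gamma/4\qquad(1\le i\le k).
\end{equation}

\emph{Step 5: counting label sequences.} Fix a sequence of $N$ labels in which the links $2,\dots,k+1$ all occur. There are at most $(2n)^N$ such sequences. Consider the \emph{scripted run}, in which the oracle reports these labels and their noisy gradients, whether or not the pieces are maximal. Let $(u^{(i)},w^{(i)})$ now denote its query at the first occurrence of link $i+1$.

Call an index $j$ light if its gates occur at most $k$ times in the sequence. Since $N\le km/2$, at least $m/2$ indices are light. Condition on the randomness of the method, on $V$, on the $\xi_{0,l}$, on all $b_j$ and $\xi_{j,l}$ with $j$ not light, and on the sums $\theta b_j+\xi_{j,l}$ with $j$ light and $l\le k$. These data determine the scripted run. Given them, the light $b_j$ are independent Gaussian vectors with covariance $I_p/2$.

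Suppose that the scripted queries satisfy \eqref{indep}, and let $j$ be light. Given also $\ip{b_j}{u^{(1)}},\dots,\ip{b_j}{u^{(i-1)}}$, the variable $\ip{b_j}{u^{(i)}}$ is Gaussian with standard deviation at least $\gamma/(4\sqrt2)$. It falls in a prescribed interval of length $\gamma/8$ with probability at most $1/(2\sqrt\pi)<1/e$. Thus the scripted run satisfies both \eqref{pass} and \eqref{indep} with probability at most $e^{-km/2}$.

The true run coincides with the scripted run of its own label sequence. Therefore
\[
\PP\big(\mathcal R\cap\mathcal E\cap\{t_{k+1}\le N\}\big)\le(2n)^Ne^{-km/2}\le e^{-km/4}.
\]
For large $n$, the event $\mathcal R$ and \eqref{blind} thus hold together with probability at least $0.9$. By Step 3 and averaging, some instance satisfying $\mathcal R$ has $\E\|\hat x-x^*\|^2\ge0.9/80>1/100$.
\end{proof}

By Theorem \ref{lower}, the LRMALM is optimal on $\mathcal P$ up to an absolute constant once $\kappa\ge n\log^4n$. At $\kappa=\sqrt n$, the theorem gives $N=\widetilde\Omega(n^{9/8})$, although $n+\kappa^2=2n$. The same conclusion holds for function values. On the instances of Step 2, the bound $\|\hat x-x^*\|^2\ge1/80$ forces a gap of at least $\lambda/160$, and at this accuracy $\chi=\cO(\kappa)$. Hence no solver attains $\tO(n+\chi^2)$ under a variance bound alone.

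\section{Conclusions}\label{concl}

We have shown that an augmented Lagrangian method can find a primal-dual $\varepsilon$-solution with the optimal leading cost $\cO(a^2\sigma^2/\varepsilon)$, where $\sigma^2$ is the variance. Neither strong convexity, dual strong concavity nor smoothness is needed. Several questions remain. First, the exact coupling term lies between $n\kappa^{1/4}$ and $n\kappa$, up to logarithms, and we have not determined it. Second, our bounds count oracle calls. The centroid solver uses exact integrals, and the dilation solver stores an $n\times n$ matrix and projects in the corresponding norm. Finally, the method uses $a$, $\tau$, $\sigma$, $r_0$ and $G$ as inputs, its constants have not been optimized, and we have not tested it numerically.

\end{document}
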